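# Root-N Partial Identification via Optimal Transport Is Governed by Interaction Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport (OT) turns the observed laws of several treatment arms into bounds on effects that depend on their unobserved joint law. For the multi-arm mirror-relaxed bound, $\sqrt N$ inference has been stated under two hypotheses that are hard to check: (i) strongly curved dual potentials, and (ii) fast estimation of those potentials. For bounded data, we replace both by a condition on one integer $\kappa$, computed from ranks of mixed Hessian blocks of the cost and the constraints. If the program is quadratic, or these ranks are constant, a $\sqrt N$ limit law holds when $\kappa\le3$, and the error is $O(N^{-2/\kappa})$ when $\kappa\ge5$, in any outcome dimension. Without constraints, this threshold is sharp for the plug-in estimator, and the rate is minimax up to a logarithm. For every $C^\infty$ program, with no structural hypothesis, a Sard-type theorem gives the same upper bounds with $\kappa$ replaced by any number above $2\kappa-1$. No such theorem holds for $C^2$ costs.

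## 1 Introduction

An experiment reveals the law of each potential outcome but not their joint law. Effects that depend on the joint law can only be bounded, and the bounds are OT values (Ji et al., 2023; Gao et al., 2024). Lin et al. (2025) bring in covariates through a penalty on "mirror" copies. The paper *Partial Identification via Optimal Transport under Complex Constraints on Treatments and Potential Outcome Measures*, cited below as PIOT, extends this to several arms, design constraints and distinct outcome spaces.

One difficulty concerns hypotheses. The central limit theorem (CLT) of PIOT, its Theorem 2, assumes a unique and strongly curved dual optimizer. It also assumes that this optimizer is learned at rate $o_P(N^{-1/4})$, or within a Donsker class. It does not say which costs make that possible.

Another concerns dimension. Theorem 4 of PIOT gives the rate $N^{-1/\max(4,d_{\rm eff})}$ up to a logarithm, where $d_{\rm eff}$ is the dimension of all arms stacked together. The sharper OT bounds recalled in Section 2 are also stated through dimensions of the marginals, so they say little when two arms produce trajectories or images. Gao et al. (2024) leave open the minimax rates for arbitrary quadratic and general multi-arm costs.

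We show that the rank of the interaction between arms controls both issues. Our contributions are: (i) a CLT and finite-sample bounds with no curvature, learnability or density assumption; (ii) an exponent free of the outcome dimensions for every $C^\infty$ cost, which to our knowledge is new even for two arms; and (iii) lower bounds for each individual $C^2$ cost, which give the minimax exponent of every quadratic and every constant-rank cost.

## 2 Preliminaries

The arms are $\mathcal A=\{0,\dots,K\}$. In arm $a$ we observe $n_a$ i.i.d. copies of $V_a=(Z_a,X)$, with law $\mu_a$ on $[0,1]^{d_a}\times[0,1]^p$ and empirical law $\hat\mu_a$. Here $Z_a=g_a(Y(a))$ is the embedded outcome, and $\mu_a$ is the normalized law among units assigned to arm $a$, as in Remark 1 of PIOT. The samples are independent, and $N=\min_an_a\ge2$.

Write $\mathcal Z=\prod_a[0,1]^{d_a}$, and let $d_{(2)}$ be the second largest $d_a$. Let $\mathsf E(\mathcal G,\varepsilon)$ be the logarithm of the covering number of a class $\mathcal G$ in the supremum norm. Constants $C,c_0>0$ may change between lines. They may depend on the program, but not on $\mu$, $N$ or $\varepsilon$. Put
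$$\gamma_N(s)=\begin{cases}N^{-1/2},&s<4,\\ N^{-1/2}\log N,&s=4,\\ N^{-2/s},&s>4.\end{cases}$$

### 2.1 Baseline results

**(Baseline 1) Two arms.** For smooth costs the plug-in error is $O(\gamma_N(d))$, where $d$ is the smaller marginal dimension (Chizat et al., 2020; Hundrieser et al., 2024b). A limit law holds for $d\le3$ (Hundrieser et al., 2024a). For costs such as the squared distance, the minimax risk is at least of order $(N\log N)^{-2/d}$ (Niles-Weed & Rigollet, 2022; Manole & Niles-Weed, 2024; see also Kato & Wang, 2026).

**(Baseline 2) Several arms.** Gao et al. (2024) prove the rate $\gamma_N(d)$ for costs $\sum\alpha_{ab}z_a^\top z_b$ on a common $\mathbb R^d$. Kravtsova (2025) gives limit laws on finite supports. For an entropic estimator, Tsur et al. (2025) conjecture a dependence on $d_{(2)}$.

## 3 Our Framework

**Estimand.** Let $L,h_1,\dots,h_J$ be $C^2$ near $\mathcal Z$. For fixed $\eta>0$, the cost is
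$$c(v)=L(z)+\eta\Delta(x),\qquad \Delta(x)=\sum_{a<b}|x_a-x_b|^2 .$$
The design constraints are $\int h_j\,d\pi\le0$. Covariates that enter a constraint or another penalty can be moved into $Z_a$, so the case $p=0$ already covers every $C^2$ program. For $R>0$ define
$$\Theta(\mu)=\min_{\pi}\Big\{\int c\,d\pi+R\sum_j\Big(\int h_j\,d\pi\Big)_+\Big\},\tag{1}$$
where $\pi$ ranges over couplings of $\mu_0,\dots,\mu_K$.

This equals the constrained value whenever the latter has a Lagrange multiplier in $\Lambda=[0,R]^J$. For example, it suffices that some coupling has $\int h_j\,d\pi\le-\sigma_0<0$ for all $j$, and that $R\ge(\max c-\min c)/\sigma_0$.

**Interaction rank.** Put $L_\lambda=L+\sum_j\lambda_jh_j$. A *cut* is a nonempty proper subset $S\subset\mathcal A$. Define
$$r_S(\lambda,z)=\operatorname{rank}\nabla_{z_S}\nabla_{z_{S^c}}L_\lambda(z),$$
$$k=\max_{\lambda\in\Lambda,\,z\in\mathcal Z}\ \max_{a\ne b}\ \min_{S:\,b\in S,\,a\notin S}r_S(\lambda,z),\qquad\kappa=p+k.\tag{2}$$
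Always $k\le d_{(2)}$. We assume $k\ge1$, since otherwise every $L_\lambda$ is additive across arms.

**Definition 1.** A number $s$ is *admissible* in each of the following cases:

- **(a)** $s=\kappa$, if $L$ and the $h_j$ are polynomials of degree at most two.
- **(b)** $s=\kappa$, if each $r_S$ is constant over $\lambda\in\Lambda$ and $z$ near $\mathcal Z$.
- **(c)** Any $s>p+2k-1$, if $L$ and the $h_j$ are $C^\infty$.
- **(d)** $s=p+d_{(2)}$, always.

*Example (Trajectories).* Let $z_0,z_1\in[0,1]^d$ be coefficients of two curves in a smooth basis, and let $\tau$ be a smooth landmark time. The cost $L=z_0(\tau(z_1))+z_1(\tau(z_0))$ reads each curve at the landmark of the other. Its mixed Hessian is a sum of two matrices of rank at most one. For $p=J=0$, case (c) gives $\sqrt N$ inference for every $d$, whereas Baseline 1 gives $N^{-2/d}$.

*Example (Separated outcomes).* The cost $|z_0-z_1+e|$ on $[0,1]^d\times[0,1]^d$, with $|e|_\infty>1$, has constant rank $d-1$. For $p=J=0$, the CLT therefore extends to $d=4$.

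**Scope and challenges.** A Hessian of low rank need not come from a low-dimensional summary of either arm. Its kernel may rotate, and it may jump where the rank drops. Case (c) must handle all such singularities.

Several of our ideas have precedents. Mixed Hessian rank measures communication in Abelson (1980). Off-diagonal Hessian blocks control optimal supports and entropic bias in Pass (2012) and Nenna & Pegon (2023). Polynomial approximation in quantitative Sard theorems is due to Yomdin (1983). Our passage from qualitative to uniform covering bounds is modeled on Furstenberg (2008). Lemma 5 is a block analogue of the linking theorem for cut-rank (Oum, 2005).

## 4 Theoretical Result

We first describe the dual and bound its entropy. Inference, finite-sample bounds and lower bounds follow. Proofs are in the appendices.

### 4.1 Duality and estimators

Let $\mathcal D$ be the set of tuples $\varphi=(\varphi_a)$ of continuous functions such that $\varphi_b(0)=0$ for $b\ge1$ and, for some $\lambda\in\Lambda$ and all $a$,
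$$\varphi_a(v_a)=\min_{v_{-a}}\Big\{L_\lambda(z)+\eta\Delta(x)-\sum_{b\ne a}\varphi_b(v_b)\Big\}.\tag{3}$$
Put $\mathcal F_a=\{\varphi_a:\varphi\in\mathcal D\}$ and $\mu\varphi=\sum_a\int\varphi_a\,d\mu_a$.

**Lemma 1.** *The set $\mathcal D$ is uniformly bounded, uniformly Lipschitz and compact. For every $\mu$, $\Theta(\mu)=\max_{\varphi\in\mathcal D}\mu\varphi$.*

The plug-in estimator is $\widehat\Theta=\Theta(\hat\mu)$. For the cross-fitted dual estimator, take the $n_a$ even and split each sample into halves $\hat\mu^{(1)},\hat\mu^{(2)}$. Let $\hat\varphi^{(i)}$ be a measurable maximizer of $\hat\mu^{(i)}\varphi$ over $\mathcal D$, and set
$$\widehat\Theta^{\rm dual}=\tfrac12\big(\hat\mu^{(2)}\hat\varphi^{(1)}+\hat\mu^{(1)}\hat\varphi^{(2)}\big).$$

### 4.2 Rank controls the size of the dual

**Theorem 1 (Entropy).** *If $s$ is admissible, then $\mathsf E(\mathcal F_a,\varepsilon)\le C\varepsilon^{-s/2}$ for all $a$ and $0<\varepsilon\le1$.*

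Case (c) rests on the following statement. Here $\sigma_j$ denotes the $j$-th largest singular value, taken to be zero if there is none.

**Proposition 1 (A quantitative Sard theorem for potentials).** *Fix integers $d,m,r\ge1$ and numbers $\alpha>r-\frac12$ and $C_1>0$. Let $f$ be a polynomial of degree at most $m$ such that, on $[0,1]^d\times[0,1]^d$,*
$$|f|\le C_1,\qquad\sigma_{r+1}(\nabla_x\nabla_yf)\le\varepsilon,\qquad\text{where }0<\varepsilon\le1 .$$
*For every continuous $\psi$, the function $\min_y\{f(\cdot,y)-\psi(y)\}$ is uniformly within $\varepsilon$ of the minimum over some $C\varepsilon^{-\alpha}$ or fewer points $y$. The constant depends only on $d,m,r,\alpha,C_1$.*

### 4.3 Root-$N$ inference without curvature or learnability

Let $\mathcal D^\star$ be the set of maximizers of $\mu\varphi$. We say that *the potentials are unique* if any two elements of $\mathcal D^\star$ differ by a constant on the support of each $\mu_a$.

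**Theorem 2 (Limit law).** *Suppose some $s<4$ is admissible, and $N/n_a\to\omega_a$. Then for every $\mu$,*
$$\sqrt N\big(\widehat\Theta-\Theta(\mu)\big)\rightsquigarrow\max_{\varphi\in\mathcal D^\star}\sum_a\sqrt{\omega_a}\,\mathbb G_a\varphi_a,$$
*where the $\mathbb G_a$ are independent $\mu_a$-Brownian bridges.*

*If the potentials are unique and $\varphi^\star\in\mathcal D^\star$, both $\widehat\Theta$ and $\widehat\Theta^{\rm dual}$ equal $\hat\mu\varphi^\star+o_P(N^{-1/2})$. Their limit is $\mathcal N(0,\sigma^2)$ with $\sigma^2=\sum_a\omega_a\operatorname{Var}_{\mu_a}(\varphi_a^\star)$, and $\sum_a(N/n_a)\operatorname{Var}_{\hat\mu_a}(\hat\varphi_a^{(1)})$ is consistent for $\sigma^2$.*

The hypothesis holds when $\kappa\le3$ in cases (a) and (b). It holds for every $C^\infty$ program with $p+2k\le4$.

### 4.4 Finite-sample high-probability guarantees

**Theorem 3.** *Let $s$ be admissible and $\beta\in(0,1)$. For every $\mu$, both estimators have mean absolute error at most $C\gamma_N(s)$. With probability at least $1-\beta$, their errors are at most*
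$$C\Big\{\gamma_N(s)+\sqrt{\log(2/\beta)/N}\Big\}.$$

The rate stated in Theorem 4 of PIOT is $\gamma_N(d_{\rm eff})^{1/2}$ and requires curvature. Cases (a)–(c) also go beyond the baselines, because their exponents do not involve the $d_a$.

### 4.5 Sharpness

**Theorem 4 (Lower bounds for each cost).** *Let $J=0$, let $L$ be any $C^2$ cost with $k\ge1$, and let $n_a=N$. Let $\mathcal P$ consist of all $\mu$ whose covariate law is uniform in every arm.*

*(i) Some fixed $\mu^0\in\mathcal P$ has unique potentials and satisfies $\mathbb E\widehat\Theta-\Theta(\mu^0)\ge c_0N^{-2/\kappa}$. If $\kappa\ge4$, then $\sqrt N(\widehat\Theta-\Theta(\mu^0))$ has no centered limit law.*

*(ii) For large $N$, every estimator $T$ satisfies*
$$\sup_{\mu\in\mathcal P}\mathbb E|T-\Theta(\mu)|\ge c_0\max\{N^{-1/2},(N\log N)^{-2/\kappa}\}.$$

Thus, for unconstrained costs in cases (a) and (b), the centered plug-in CLT holds at every law with unique potentials **if and only if $\kappa\le3$**. Their minimax exponent is $\min(1/2,2/\kappa)$, and so is that of every $C^\infty$ cost with $k=1$. The covariate dimension enters this exponent even when the covariate law is known and common to all arms.

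**Remark 1 (Two derivatives do not suffice in case (c)).** Let $d\ge5$. Take bumps $\chi_j$ of height one on disjoint cubes in $[0,1]^d$, with sides $\ell_j\asymp j^{-1/d}/\log(j+1)$. Put $t_j=\ell_j^2/\log(j+1)$ and $L=-\sum_jt_j\chi_j(z_0)\chi_j(z_1)$. The series converges in $C^2$, and $k=1$.

Let both arms be uniform on the peaks of the first $2N$ bumps. At each peak, the smaller of the two empirical masses has mean at most $1/(4N)$. The plug-in bias is therefore at least $\frac12\min_{j\le2N}t_j=N^{-2/d-o(1)}$.

## 5 Conclusion and Discussion

The learnability assumption behind $\sqrt N$ inference can be replaced by a rank computation made before any data are seen. Our results assume bounded supports and fixed $K,J,\eta$, and the lower bounds concern programs without constraints.

Two gaps remain. We do not know whether $2k-1$ can be replaced by $k$ for all $C^\infty$ costs. In cases (a) and (b), our minimax bounds differ by a logarithmic factor when $\kappa\ge4$.

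## References

- Abelson (1980). Lower bounds on information transfer in distributed computations. *J. ACM.*
- Bochnak, Coste & Roy (1998). *Real Algebraic Geometry.*
- Bronshtein (1976). ε-entropy of convex sets and functions. *Siberian Math. J.*
- Brudnyi & Ganzburg (1973). On an extremal problem for polynomials in n variables. *Math. USSR Izv.*
- Chizat, Roussillon, Léger, Vialard & Peyré (2020). Faster Wasserstein distance estimation with the Sinkhorn divergence. *NeurIPS.*
- Fournier & Guillin (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Relat. Fields.*
- Furstenberg (2008). Ergodic fractal measures and dimension conservation. *Ergodic Theory Dynam. Systems.*
- Gao, Ge & Qian (2024). Bridging multiple worlds. arXiv:2406.07868.
- Hundrieser, Klatt, Staudt & Munk (2024a). A unifying approach to distributional limits for empirical optimal transport. arXiv:2202.12790.
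- Hundrieser, Staudt & Munk (2024b). Empirical optimal transport between different measures adapts to lower complexity. arXiv:2202.10434.
- Ji, Lei & Spector (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.
- Kato & Wang (2026). Minimax rates for estimating optimal transport distances with vanishing separation. arXiv:2611.37713.
- Kellerer (1984). Duality theorems for marginal problems. *Z. Wahrsch. Verw. Gebiete.*
- Kravtsova (2025). k-Sample inference via multimarginal optimal transport. arXiv:2501.05645.
- Lin, Gao, Blanchet & Glynn (2025). Tightening causal bounds via covariate-aware optimal transport. arXiv:2502.01164.
- Lion & Speissegger (2004). A geometric proof of the definability of Hausdorff limits. *Selecta Math.*
- Manole & Niles-Weed (2024). Sharp convergence rates for empirical optimal transport with smooth costs. arXiv:2106.13181.
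- Nenna & Pegon (2023). Convergence rate of entropy-regularized multi-marginal optimal transport costs. arXiv:2307.03023.
- Niles-Weed & Rigollet (2022). Estimation of Wasserstein distances in the spiked transport model. *Bernoulli.*
- Oum (2005). Rank-width and vertex-minors. *J. Combin. Theory B.*
- Pass (2012). On the local structure of optimal measures in the multi-marginal optimal transportation problem. *Calc. Var. PDE.*
- Pawłucki (1984). Le théorème de Puiseux pour une application sous-analytique. *Bull. Polish Acad. Sci. Math.*
- PIOT. Partial identification via optimal transport under complex constraints on treatments and potential outcome measures. Manuscript.
- Shapiro (1991). Asymptotic analysis of stochastic programs. *Ann. Oper. Res.*
- Tsur, Goldfeld, Greenewald & Permuter (2025). Neural estimation for scaling entropic multimarginal optimal transport. arXiv:2506.00573.
- van der Vaart & Wellner (1996). *Weak Convergence and Empirical Processes.*
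- Wu & Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory.*
- Yomdin (1983). The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*

## A The Proof of Lemma 1

By the minimax theorem, $\Theta(\mu)=\max_{\lambda\in\Lambda}\min_\pi\int(L_\lambda+\eta\Delta)\,d\pi$. The inner minimum is the supremum of $\mu\varphi$ over continuous tuples with $\sum_a\varphi_a\le L_\lambda+\eta\Delta$ (Kellerer, 1984).

Replace $\varphi_0,\dots,\varphi_K$ in turn by the right side of (3). Each replacement preserves feasibility and can only raise a potential. At the end, the right side of (3) is at least $\varphi_a$ by feasibility. It is at most $\varphi_a$ because the other potentials have only increased since step $a$. Hence (3) holds, and we may normalize the constants.

Equation (3) bounds the Lipschitz constants, and then the normalized potentials. It is also preserved under uniform limits. The Arzelà–Ascoli theorem gives compactness. ∎

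## B The Proof of Theorem 1

We use the theorem of Bronshtein (1976): uniformly bounded, uniformly Lipschitz concave functions on a compact convex subset of $\mathbb R^r$, $r\ge1$, have entropy $O(\varepsilon^{-r/2})$.

Rounding $\lambda$ to an $\varepsilon$-grid changes (3) by $O(\varepsilon)$ and adds $J\log(C/\varepsilon)$ to the entropy. So fix $\lambda$ and $a$. All bounds below are uniform in $\lambda$.

**Step 1 (Reduction to cuts).** Let $Q=\prod_bQ_b\subset\mathcal Z$ be a box and $f$ a continuous function on $Q$. Let $\mathcal F(f,Q)$ consist of the right sides of (3), with $f$ in place of $L_\lambda$, with $z\in Q$, and with arbitrary continuous $\varphi_b$ obeying the uniform bound of Lemma 1. For a cut $S$, let $\mathcal M(f,Q,S)$ consist of the functions
$$z_{S^c}\mapsto\min_{z_S\in Q_S}\{f(z)-\psi(z_S)\},$$
where $\psi$ is continuous and bounded by a sufficiently large fixed constant.

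Choose cuts $S_b$, $b\ne a$, with $b\in S_b$ and $a\notin S_b$. We claim that
$$\mathsf E(\mathcal F(f,Q),C\varepsilon)\le C\varepsilon^{-p/2}\sum_{b\ne a}\mathsf E(\mathcal M(f,Q,S_b),\varepsilon).\tag{4}$$

Fix one such cut $S$, and put $\xi=\sum_{b\in S}x_b$ and $\xi'=\sum_{b\notin S}x_b$. Up to terms that involve only one side of the cut, $\Delta$ equals $|\xi-\xi'|^2$. Moreover,
$$2|\xi-t|^2+2|\xi'-t|^2=|\xi-\xi'|^2+4|t-(\xi+\xi')/2|^2 .$$
Let $t$ run over a $\sqrt\varepsilon$-grid with $O(\varepsilon^{-p/2})$ points. Then $\eta\Delta$ is within $C\varepsilon$ of $\min_t\{A_t(x_S)+B_t(x_{S^c})\}$, for fixed bounded continuous $A_t,B_t$. Hence the function
$$M_S\varphi=\min_{v_S}\Big\{f+\eta\Delta-\sum_{b\in S}\varphi_b\Big\}$$
is within $C\varepsilon$ of $\min_t(B_t+m_t)$. Here $m_t\in\mathcal M(f,Q,S)$ corresponds to $\psi=\max_{x_S}(\sum_{b\in S}\varphi_b-A_t)$.

The functions $M_S\varphi$ therefore fall into at most $\exp\{C\varepsilon^{-p/2}\mathsf E(\mathcal M(f,Q,S),\varepsilon)\}$ groups of diameter $C\varepsilon$. Choose a representative tuple $(\varphi_b)_{b\in S}$ for each group.

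The right side of (3) depends on $(\varphi_b)_{b\in S}$ only through $M_S\varphi$. Replacing this tuple by its representative changes it by at most $C\varepsilon$, whatever the other potentials are. Make this replacement for the cuts $S_b$ one after another. At the end, every potential is a coordinate of the last representative that involved it. The final tuple is thus determined by the $K$ representatives, which proves (4).

**Step 2 (Cases (a) and (d)).** Take $Q=\mathcal Z$ and $f=L_\lambda$. From here to the end of Appendix C, write $x=z_{S^c}$ and $y=z_S$.

In case (a), choose $S_b$ of rank at most $k$. Then $f=q_1(x)+q_2(y)+\langle P_1x,P_2y\rangle$, where $P_1,P_2$ are bounded matrices with $k$ rows. Each element of $\mathcal M$ is $q_1$ plus a bounded concave Lipschitz function of $P_1x$. Bronshtein's theorem and (4) finish the proof.

In case (d), take $S_b=\mathcal A\setminus\{a\}$ if $d_a\le d_b$. Elements of $\mathcal M$ are then Lipschitz, and concave after subtracting $C|z_a|^2$. Otherwise take $S_b=\{b\}$. As in Hundrieser et al. (2024b), an element $\phi\in\mathcal M$ is unchanged when $\psi$ is replaced by $\min_x\{f(x,\cdot)-\phi(x)\}$, which has the same regularity in $z_b$. The map $\psi\mapsto\phi$ is nonexpansive. Either way, the entropy is $O(\varepsilon^{-d_{(2)}/2})$.

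**Step 3 (Case (b)).** We use a local factorization.

**Lemma 2.** *Write $x=(x',x'')$ and $y=(y',y'')$, with $x',y'\in\mathbb R^r$. On $\{|x'|,|y'|\le10,\ |x''|,|y''|\le1\}$, let $f$ have mixed Hessian of rank at most $r$ and be sufficiently $C^2$-close to $x'\cdot y'$. Then there are $A,B$ with uniformly bounded $C^2$ norms such that*
$$f(x,y)=\min_{t\in\mathbb R^r,\ |t|\le3}\{A(x,t)+B(y,t)\}\qquad(|x'|,|y'|\le1).$$
*The minimum is attained at an interior point.*

*Proof.* For $|\xi|\le9$, the level set $\{x:\partial_{y'}f(x,y)=\xi\}$ is a connected $C^1$ graph over $x''$. Its tangent vectors are annihilated by $\nabla_x\partial_{y'}f$. This matrix already has rank $r$, so they are annihilated by the whole mixed Hessian. Hence
$$\nabla_yf(\cdot,y)\text{ is constant on each such level set.}\tag{5}$$

For $|y'|\le5$ and $|t|\le3$, set
$$B(y,t)=\max_{|e|\le10}\{f((e,0),y)+t\cdot e-|e|^2/2\}.$$
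The objective is strongly concave. Its maximizer $e$ is close to $y'+t$, hence interior. By the implicit function theorem, $B$ is $C^2$-close to $|y'+t|^2/2$, and $\nabla_yB=\nabla_yf((e,0),y)$.

For $|x'|\le1$, set $A(x,t)=\max_{|y'|\le5}\{f(x,y)-B(y,t)\}$. This objective is also strongly concave, with an interior maximizer close to $x'-t$, so $A$ is bounded in $C^2$. The first-order condition is $\partial_{y'}f(x,y)=\partial_{y'}f((e,0),y)$. By (5), the derivative of the maximum in $y''$ vanishes. So $A$ does not depend on $y''$, and $f\le A+B$.

Given $(x,y)$, solve this first-order condition for $e$, which is close to $x'$. Put $t=e-\partial_{x'}f((e,0),y)$, so that $|t|<3$. Both maxima are then attained at $e$ and $y'$, which gives equality. ∎

Now choose $S_b$ with constant rank $r\le k$. If $r=0$, the elements of $\mathcal M$ differ by bounded constants. Otherwise, near any point, subtract additive terms, change $x$ and $y$ linearly, and rescale. This puts $L_\lambda$ in the setting of Lemma 2, simultaneously for all nearby $\lambda$. By compactness, boundedly many such product neighborhoods cover $\mathcal Z$.

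On each neighborhood, the local minimum over $y$ equals $\min_t\{A(x,t)+m(t)\}$, where $m(t)=\inf_y\{B(y,t)-\psi(y)\}$. The function $m(t)-C|t|^2$ is bounded, Lipschitz and concave. These local minima therefore have entropy $O(\varepsilon^{-k/2})$. They determine the global minimum, so (4) applies.

**Step 4 (Case (c)).** Let $d=\sum_bd_b$. Choose $\alpha>k-\frac12$ and $\vartheta>0$ with $p/2+\alpha+d\vartheta<s/2$. Then choose $m\ge2$ with $(m+1)\vartheta>k+1$. We may assume that $\varepsilon$ is small.

Divide $\mathcal Z$ into cubes $Q$ of side $\ell\asymp\varepsilon^\vartheta$, and rescale each to the unit cube. There $L_\lambda$ is within $C\ell^{m+1}\le\varepsilon$, in $C^2$, of its Taylor polynomial $f$ of degree $m$.

Fix $Q$ and $b$. By (2), some cut $S_b$ has rank at most $k$ on a subset of measure at least $2^{-K}$ of the unit cube. On that subset, all minors of order $k+1$ of the corresponding block for $f$ are $O(\ell^{m+1})$.

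These minors are polynomials of bounded degree. The supremum of such a polynomial on the cube is at most a constant times its supremum on any subset of that measure (Brudnyi & Ganzburg, 1973). Since $\sigma_{k+1}^{k+1}$ is at most a constant times the largest absolute minor,
$$\sigma_{k+1}(\nabla_x\nabla_yf)\le C\ell^{(m+1)/(k+1)}\le\varepsilon\quad\text{on the whole cube.}$$

Apply Proposition 1, adding dummy variables if needed. Rounding the selected points $y$ and values $\psi(y)$ gives
$$\mathsf E(\mathcal M(f,Q,S_b),C\varepsilon)\le C\varepsilon^{-\alpha}\log(1/\varepsilon).$$
Finally, (3) is the minimum of its restrictions to the $O(\varepsilon^{-d\vartheta})$ cubes. Summing (4) over them gives
$$\mathsf E(\mathcal F_a,C\varepsilon)\le C\varepsilon^{-p/2-\alpha-d\vartheta}\log(1/\varepsilon)\le C\varepsilon^{-s/2}.\qquad∎$$

## C The Proof of Proposition 1

We prove a covering statement for one analytic function, make it uniform by compactness, and iterate it across scales.

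### C.1 One analytic function

Let $f$ be real-analytic on $M\times M$, where $M$ is an analytic manifold. Put
$$\delta(u,w)=f(u,w)+f(w,u)-f(u,u)-f(w,w).$$
Call $E\subset M$ *thin* if, for every $\rho\in(0,1]$, it is covered by at most $C_E\rho^{-(2r-1)}$ sets on each of which $\delta\le\rho^2$.

**Lemma 3.** *If $H=\nabla_x\nabla_yf$ has rank at most $r$ everywhere, where $r\ge1$, then $M$ is a countable union of thin sets.*

*Proof.* We use induction on $\dim M$; points are thin. We may assume that $M$ is a ball.

The zero set of a nonzero analytic function $g$ on a connected open set lies in countably many analytic hypersurfaces $\{\partial^\beta g=0,\ \nabla\partial^\beta g\ne0\}$. By induction, such zero sets may be discarded. By the Lindelöf property, we may work locally near the remaining points.

Let $r_0\le r$ be the maximal rank of $H$. If $r_0=0$, then $\delta=0$. Assume $r_0\ge1$.

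*Case 1: $H(u,u)$ has rank $r_0$ for some $u$.* This then holds outside an analytic zero set. Near such a point $(u,u)$ the rank is constant, so Lemma 2 applies after rescaling. Let $t(u)$ be an interior minimizer for the pair $(u,u)$. Bounding $f(u,w)$ and $f(w,u)$ with $t=t(u)$ gives
$$\delta(u,w)\le A(w,t(u))+B(w,t(u))-f(w,w)\le C|t(u)-t(w)|^2 .$$
Since $r_0\le2r-1$, the neighborhood is thin.

*Case 2: $H(u,u)$ always has rank less than $r_0$.* Consider the closed form $\omega=\sum H_{ij}\,dx_i\wedge dy_j$. Where $H$ has rank $r_0$, the kernel $\ker H^\top\oplus\ker H$ of $\omega$ is integrable and has codimension $2r_0$.

The two projections of a leaf have constant rank, equal to half its dimension. So each leaf is locally a product. For nearby points $(x,y)$ and $(\tilde x,\tilde y)$ of one leaf, it follows that
$$\nabla_xf(x,y)=\nabla_xf(x,\tilde y),\qquad\nabla_yf(x,y)=\nabla_yf(\tilde x,y).\tag{6}$$

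We now carry these leaves to the diagonal. Choose $e$ such that $H(u,u+e)$ has rank $r_0$ for some $u$. On the convex set $\{(u,t):u,\,u+te\in M\}$, put $\iota(u,t)=(u,u+te)$.

The spaces $(D\iota)^{-1}\ker\omega$ are the kernels of an analytic matrix function. Let $q\le2r_0$ be its maximal rank. On a dense open set $G$, this rank is $q$ and $H\circ\iota$ has rank $r_0$. There these spaces form an integrable distribution, since they are the kernels of the differential of the local leaf map composed with $\iota$.

Take the wedge product of $q$ generically independent rows, and divide it by the highest power of $t$ that divides it. For $u$ outside an analytic zero set, the result is nonzero at $(u,0)$. It is decomposable by continuity. Its kernel extends the distribution analytically near $(u,0)$, and the extension is involutive by continuity. By the Frobenius theorem, there is an analytic coordinate box around $(u,0)$ whose first $q$ coordinates $\Phi$ label the leaves.

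Consider a leaf of this box that meets $G$. The identities (6) hold for the images under $\iota$ of pairs near one of its points. By analyticity they hold for all pairs in the leaf. Such leaves are dense, so they hold on every leaf.

For $\iota(\zeta)=(x,y)$ and $\iota(\tilde\zeta)=(\tilde x,\tilde y)$, consider $f(x,\tilde y)+f(\tilde x,y)-f(x,y)-f(\tilde x,\tilde y)$ as a function of $\zeta$. By (6), its gradient vanishes along the leaf through $\tilde\zeta$. Hence so does its value. With $\Phi_0=\Phi(\cdot,0)$, Taylor's formula on a smaller box gives
$$|\delta(u,w)|\le C|\Phi_0(u)-\Phi_0(w)|^2.\tag{7}$$

We claim that $D\Phi_0$ has rank less than $2r_0$ everywhere. Otherwise $q=2r_0$ and $\Phi_0$ is a submersion somewhere. The form $\iota^*\omega$ is closed and annihilates the leaf directions, so it equals $\Phi^*\bar\omega$ for an analytic form $\bar\omega$.

On $G$, the map $D\iota$ is onto modulo $\ker\omega$, so $\iota^*\omega$ has rank $2r_0$. Hence $\bar\omega$ is nondegenerate on a dense open set. It follows that $\Phi_0^*\bar\omega=\sum H_{ij}(u,u)\,du_i\wedge du_j$ has rank $2r_0$ somewhere. But its matrix $H-H^\top$ has rank at most $2r_0-2$, a contradiction.

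After discarding one more analytic zero set, $\Phi_0$ has constant rank at most $2r-1$. Its image is locally a manifold of that dimension. By (7), small neighborhoods are thin. ∎

### C.2 A uniform covering step

We use Tarski's theorem, semialgebraic choice and stratification into semialgebraic analytic manifolds (Bochnak et al., 1998). We also use two further facts.

- **(T1)** A Hausdorff limit of compact members of a bounded semialgebraic family is semialgebraic (Lion & Speissegger, 2004).
- **(T2)** Let $M$ be a semialgebraic analytic manifold and $F:(0,1)\times M\to\mathbb R^n$ a bounded semialgebraic map. Near each point of a dense open subset of $M$, the maps $F(t,\cdot)$ are $C^1$ for small $t$ and converge in $C^1$ as $t\downarrow0$. This follows from Puiseux's theorem with parameters (Pawłucki, 1984).

Let $\mathbf m(x)\in\mathbb R^D$ list the monomials of degree at most $m$. A *model* $\theta$ consists of a polynomial $g(x,y)$ and polynomial maps $U,V:\mathbb R^d\to\mathbb R^D$, all of degree at most $m$, together with subspaces $E,E'\subset\mathbb R^D$. Put
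$$X_\theta=\{x\in[0,1]^d:\mathbf m(x)\in E,\ |U(x)|_\infty\le2\},$$
and define $Y_\theta$ in the same way from $E'$ and $V$. We require that both sets be nonempty and that $g=\langle U,V\rangle$ on $X_\theta\times Y_\theta$.

The *defect* of $\theta$ is the maximum of $\sigma_{r+1}(\nabla_x\nabla_yg)$ over $[0,1]^{2d}$. The sets $B_\theta=U(X_\theta)\times V(Y_\theta)$ form a semialgebraic family of compact subsets of $[-2,2]^{2D}$. On $\mathbb R^D\times\mathbb R^D$, put $\delta_0(u,w)=-\langle u_1-w_1,u_2-w_2\rangle$.

**Lemma 4.** *There is $\tau_0\in(0,1)$, depending only on $d,m,r,\alpha$, with the following property. If $\theta$ has defect at most $\tau_0$, then $B_\theta$ has a finite cover by sets $O_i$, with numbers $\tau_i$, such that*
$$\delta_0\le\tau_i\text{ on }O_i\times O_i,\qquad\tau_i\ge\tau_0,\qquad\sum_i\tau_i^\alpha\le\tfrac12 .$$

*Proof.* Suppose that $\theta_n$ is a counterexample for $\tau_0=1/n$. Along a subsequence, $B_{\theta_n}$ converges in Hausdorff distance to a compact set $B$, which is semialgebraic by (T1).

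For $t\in(0,1)$, choose semialgebraically a model $\theta_t$ of defect at most $t$ with $B_{\theta_t}$ within distance $t$ of $B$. For $u\in B$, choose semialgebraically $(x_t(u),y_t(u))\in X_{\theta_t}\times Y_{\theta_t}$ whose image under $(U_t,V_t)$ is within $t$ of $u$. Then
$$\langle U_t(x_t(u)),V_t(y_t(w))\rangle=g_t(x_t(u),y_t(w)).$$

Let $M$ be a stratum of $B$. Apply (T2) to the bounded map $(x_t,y_t,U_t\circ x_t,V_t\circ y_t)$. For $u,w$ in a dense open subset of $M$, the mixed Hessian of the right side has $\sigma_{r+1}=O(t)$. That of the left side converges to the mixed Hessian of $\langle u_1,w_2\rangle$ on $M\times M$. The latter therefore has rank at most $r$, first on a dense set and then everywhere.

By Lemma 3, $B$ is a countable union of sets that are thin for $\delta_0$. Since $2\alpha>2r-1$, we can cover the $j$-th of these, $j\ge1$, by sets with $\delta_0\le\rho_j^2$, whose number times $(2\rho_j^2)^\alpha$ is at most $2^{-j-1}$.

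Enlarge each covering set to an open set on which $\delta_0\le2\rho_j^2$, and take a finite subcover of $B$. For large $n$ it covers $B_{\theta_n}$, and all its bounds exceed $1/n$. This is a contradiction. ∎

### C.3 Iteration

Let $\phi=\min_y\{f(\cdot,y)-\psi(y)\}$. Let $F(x,y)=f(x,y)-\phi(x)-\psi(y)\ge0$ be the slack, and $\Gamma=\{F=0\}$. For two points of $\Gamma$ put
$$\delta\big((x,y),(\tilde x,\tilde y)\big)=F(x,\tilde y)+F(\tilde x,y).$$
Suppose $P\subset\Gamma$ is finite and $\varepsilon<\delta\le\tau$ on distinct pairs, where $\tau\ge\varepsilon$. We claim that
$$|P|\le C(\tau/\varepsilon)^\alpha.\tag{8}$$

Fix $(x_0,y_0)\in P$ and put
$$g(x,y)=\tau^{-1}\{f(x,y)-f(x,y_0)-f(x_0,y)+f(x_0,y_0)\}.$$
Form the matrix of values of $g$, with rows indexed by the $x$-coordinates of $P$ and columns by its $y$-coordinates. Its rank is at most $D$. Its entries lie in $[-2,2]$, since $0\le F\le\tau$ on these pairs.

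Among its nonsingular submatrices of maximal size, choose $G=(g(x_i,y_j))$ with the largest absolute determinant. Put $U(x)=(g(x,y_j))_jG^{-1}$ and $V(y)=(g(x_i,y))_i$, padded with zeros. If the matrix vanishes, take $U=V=0$.

On the coordinates of $P$ we have $g=\langle U,V\rangle$ and $|V|_\infty\le2$. Cramer's rule gives $|U|_\infty\le1$ there. Let $E,E'$ be the spans of $\mathbf m(x)$ and $\mathbf m(y)$ over $P$. By bilinearity in these vectors, we obtain a model of defect at most $\varepsilon/\tau$. The map $(U,V)$ sends $P$ into $B_\theta$ and turns $\delta/\tau$ into $\delta_0$.

If $\tau\le\varepsilon/\tau_0$, the images are $\sqrt{\tau_0}$-separated in $[-2,2]^{2D}$, so $|P|\le C$. Otherwise Lemma 4 splits $P$ into sets with $\delta\le\tau\tau_i$, where $\varepsilon\le\tau\tau_i\le2^{-1/\alpha}\tau$. Induction on the scale gives
$$|P|\le\sum_iC(\tau\tau_i/\varepsilon)^\alpha\le C(\tau/\varepsilon)^\alpha,$$
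which proves (8).

On $\Gamma$ we have $\delta\le4C_1$. So a maximal set $P\subset\Gamma$ with pairwise $\delta>\varepsilon$ has at most $C\varepsilon^{-\alpha}$ points. Every $x$ belongs to some pair $(x,y)\in\Gamma$. By maximality, some $(\tilde x,\tilde y)\in P$ satisfies $F(x,\tilde y)\le\varepsilon$. This is the assertion. ∎

## D The Proofs of Theorems 2 and 3

Given Theorem 1, we follow the empirical-process method of Hundrieser et al. (2024a; 2024b).

**Step 1 (Finite-sample bound).** Let $T=\sum_a\sup_{g\in\mathcal F_a}|\int g\,d(\hat\mu_a-\mu_a)|$, and define $T^{(i)}$ likewise for the two halves. By Lemma 1,
$$|\widehat\Theta-\Theta|\le T,\qquad0\le\Theta-\mu\hat\varphi^{(i)}\le2T^{(i)}.$$
Hence $|\widehat\Theta^{\rm dual}-\Theta|\le\frac32(T^{(1)}+T^{(2)})$. Dudley's entropy bound gives
$$\mathbb ET\le C\inf_{0<t\le1}\Big\{t+N^{-1/2}\int_t^2\varepsilon^{-s/4}\,d\varepsilon\Big\}\le C\gamma_N(s),$$
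and the same for $T^{(i)}$. One observation in arm $a$ changes these variables by at most $C/n_a$. McDiarmid's inequality proves Theorem 3.

**Step 2 (Limit law).** For $s<4$, each $\mathcal F_a$ has a finite bracketing integral and is therefore Donsker (van der Vaart & Wellner, 1996). Thus $\mathbb Z_N(\varphi)=\sqrt N(\hat\mu-\mu)\varphi$ converges in $C(\mathcal D)$ to $\sum_a\sqrt{\omega_a}\,\mathbb G_a\varphi_a$.

On $C(\mathcal D)$, the maximum is Hadamard directionally differentiable. Its derivative is the maximum of the direction over the set of maximizers (Shapiro, 1991). The delta method gives the first assertion, together with
$$\sqrt N(\widehat\Theta-\Theta)=\max_{\mathcal D^\star}\mathbb Z_N+o_P(1).$$

**Step 3 (Unique potentials).** Now $\mathbb Z_N$ and the half-sample processes $\mathbb Z_N^{(i)}=\sqrt N(\hat\mu^{(i)}-\mu)$ are almost surely constant on $\mathcal D^\star$. This gives the expansion of $\widehat\Theta$.

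By Step 1 and compactness, the distance from $\hat\varphi^{(j)}$ to $\mathcal D^\star$ tends to zero in probability. Tightness in $C(\mathcal D)$ then gives $\mathbb Z_N^{(i)}(\hat\varphi^{(j)})=\mathbb Z_N^{(i)}(\varphi^\star)+o_P(1)$ for all $i,j$. By optimality of $\hat\varphi^{(i)}$,
$$0\le\sqrt N\big(\Theta-\mu\hat\varphi^{(i)}\big)\le\mathbb Z_N^{(i)}(\hat\varphi^{(i)})-\mathbb Z_N^{(i)}(\varphi^\star)=o_P(1).$$
Averaging the two folds gives $\sqrt N(\widehat\Theta^{\rm dual}-\Theta)=\mathbb Z_N(\varphi^\star)+o_P(1)$.

The potentials converge uniformly on the supports, up to constants. With the law of large numbers, this gives consistency of the variance estimator. ∎

## E The Proof of Theorem 4

### E.1 Embedding a $\kappa$-dimensional transport problem

**Lemma 5.** *Let $A$ be a symmetric matrix with blocks indexed by $\mathcal A$. Suppose $\operatorname{rank}A_{S,S^c}\ge k$ whenever $b\in S$ and $a\notin S$. Then there are symmetric matrices $D_i$, $i\ne a$, such that $M=A_{-a,-a}+\operatorname{diag}(D_i)$ is positive definite and block $b$ of $M^{-1}A_{-a,a}$ has rank at least $k$.*

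*Proof.* Take $i\notin\{a,b\}$, and a partition $(S,T)$ of the other arms with $b\in S$ and $a\in T$. Choose a symmetric $E$ that maximizes the rank of $G=A_{ST}-A_{Si}EA_{iT}$.

Suppose this rank is less than $k$. Appending the columns $A_{Si}$ to $G$ gives the rank of $A_{S,T\cup\{i\}}$. Appending the rows $A_{iT}$ gives the rank of $A_{S\cup\{i\},T}$. Both are at least $k$.

So for a vector $e$ outside two proper subspaces, $A_{Si}e$ is outside the column space of $G$ and $e^\top A_{iT}$ is outside its row space. Replacing $E$ by $E+ee^\top$ raises the rank, a contradiction.

Thus $\operatorname{rank}G\ge k$ on a dense open set of symmetric $E$. Choose one positive definite $E$ that works for all partitions, and set $D_i=E^{-1}-A_{ii}$. The Schur complement that eliminates arm $i$ again satisfies the hypothesis.

Repeat until only $a$ and $b$ remain, with matrix $A'$, and put $D_b=I-A'_{bb}$. All pivots of $M$ are positive definite. Block $b$ of $M^{-1}A_{-a,a}$ equals $A'_{ba}$, which has rank at least $k$. ∎

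Rank is lower semicontinuous, so the maximum in (2) is attained at some $a,b$ and an interior point $z^0$. Apply Lemma 5 to $A=\nabla^2L(z^0)$. For $i\ne a$, let $\phi_i$ be a quadratic with gradient $\nabla_iL(z^0)$ at $z_i^0$ and Hessian $-D_i$.

On a small box around $z^0$, the function $L-\sum_{i\ne a}\phi_i$ is strongly convex in $z_{-a}$. For $z_a$ near $z_a^0$ it has an interior $C^1$ minimizer $w(z_a)$, with $Dw(z_a^0)=-M^{-1}A_{-a,a}$. Let $\phi_a(z_a)$ be the minimum value. Then
$$L(z)-\sum_i\phi_i(z_i)\asymp|z_{-a}-w(z_a)|^2 .$$

Choose an affine injection $\zeta_a$ of $[0,1]^k$ into a small neighborhood of $z_a^0$ such that $w_b\circ\zeta_a$ is bi-Lipschitz. Put $\zeta_i=w_i\circ\zeta_a$ for $i\ne a$. For $u=(t,x)\in[0,1]^\kappa$, put $\Psi_i(u)=(\zeta_i(t),x)$. At the point $(\Psi_i(u_i))_i$,
$$c_0|u_a-u_b|^2\le c-\sum_i\phi_i\le C\sum_i|u_a-u_i|^2 .$$
Let $\mu_i$ be the image under $\Psi_i$ of a law $\nu_i$ on $[0,1]^\kappa$. Since $\Psi_a$ and $\Psi_b$ are injective,
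$$\Theta(\mu)-\mu\phi\ge c_0W_2^2(\nu_a,\nu_b).\tag{9}$$
If $\nu_i=\nu$ for all $i\ne a$, we may couple those arms identically, so also
$$\Theta(\mu)-\mu\phi\le CW_2^2(\nu_a,\nu).\tag{10}$$

### E.2 Part (i)

Let $\mu^0$ correspond to uniform $\nu_i$. Then $\Theta(\mu^0)=\mu^0\phi$. With probability at least $1/2$, an observation of arm $b$ is at distance at least $c_0N^{-1/\kappa}$, in $[0,1]^\kappa$, from all observations of arm $a$. Applying (9) to the empirical laws and taking expectations gives the bias bound.

Bounded differences give $\operatorname{Var}\widehat\Theta=O(1/N)$. If $\sqrt N(\widehat\Theta-\Theta)$ converged in law, its means would be bounded and would converge to the mean of the limit. For $\kappa\ge4$ these means are at least $c_0$.

For uniqueness, let $\varphi\in\mathcal D^\star$. The diagonal coupling is optimal, so $\sum_i\varphi_i(\Psi_i(u))=c(\Psi(u))$ for all $u$. Hence
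$$u'\mapsto c\big(\Psi_i(u'),\Psi_{-i}(u)\big)-\varphi_i(\Psi_i(u'))$$
is minimized at $u'=u$. This determines the gradient of the Lipschitz function $\varphi_i\circ\Psi_i$ almost everywhere. The function is therefore determined up to a constant.

### E.3 Part (ii)

Only arm $a$ will vary. The other arms have $\nu_i=\nu$.

**Step 1 (The parametric term).** Let $\nu$ put mass $1/2$ on each of two values of $t$, with $x$ independent and uniform. Let $\nu_\pm$ use the masses $\frac12\pm\epsilon$ and $\frac12\mp\epsilon$. The linear terms in (9) cancel, so, writing $\Theta$ as a function of $\nu_a$,
$$\Theta(\nu_+)+\Theta(\nu_-)-2\Theta(\nu)\ge c_0\epsilon.$$
Le Cam's two-point bound, with $\epsilon$ a small multiple of $N^{-1/2}$, gives the first term.

It remains to treat $\kappa\ge5$. Let $\nu$ now be uniform. We adapt the moment-matching method of Wu & Yang (2016) and Niles-Weed & Rigollet (2022) so that the covariate law stays fixed.

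**Step 2 (Two priors).** For large $B$ and an integer $q\ge2$, put
$$P(u)=\Big(1-\frac u2\Big)\prod_{j=1}^q\Big(1-\frac u{j^2}\Big),\qquad g(x)=x(x-1)(x-2)P(x/B).$$
By Lagrange interpolation, the signed measure $\varsigma=\sum_{g(x)=0}\delta_x/g'(x)$ annihilates polynomials of degree at most $q$. Its masses at $0,1,2$ are $\frac12,-1,\frac12$, up to $O(1/B)$ uniformly in $q$. The identity
$$\prod_{i\le q,\,i\ne j}\Big|1-\frac{j^2}{i^2}\Big|=\frac{(q-j)!\,(q+j)!}{2\,q!^2}\ge\frac12$$
gives $|P'(j^2)|\ge1/8$. Also $|P'(2)|\ge\frac12\prod_{j\ge2}(1-2/j^2)>0$. Hence $|\varsigma\{Bu\}|\le CB^{-2}u^{-3}$ at each root $u$ of $P$.

Normalize the negative and positive parts of $\varsigma$ to probability laws, and divide the variables by their common mean. We obtain $\xi^0,\xi^1\in[0,2Bq^2]$ with the same first $q$ moments and
$$\mathbb E\xi^i=1,\qquad\mathbb E(\xi^i)^2\le C,\qquad\mathbb E|\xi^0-1|\le C/B,\qquad\mathbb P(\xi^1=0)\ge\tfrac13,$$
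where $C$ is absolute.

Take $q=\lceil3\log N\rceil$. Let $m$ be the least power of two with $M:=m^\kappa\ge160BqN$. Divide $[0,1]^\kappa$ into $M$ cells $(i,j)$, where $j$ indexes the $m^p$ cells of $x$, which we call columns.

Give the cells independent weights $\xi_{ij}$, all with the law of $\xi^0$ or all with the law of $\xi^1$. Let $\bar\xi_j$ be the average in column $j$. Put $\rho_{ij}=\xi_{ij}/\bar\xi_j$ if $\bar\xi_j\ge\frac12$, and $\rho_{ij}=1$ otherwise. Let $\nu_a$ have density $\rho_{ij}$ on cell $(i,j)$. Its covariate law is uniform.

The lower-tail bound for nonnegative variables gives $\mathbb P(\bar\xi_j<\frac12)\le e^{-c_0m^k}$. So with probability $1-o(1)$, every $\bar\xi_j$ is at least $\frac12$.

**Step 3 (The priors are indistinguishable).** Suppose first that we observe independent Poisson counts with means $4N\xi_{ij}/M\le q/20$. Expand the Poisson probabilities in powers of the mean. The first $q$ moments cancel, so the total variation distance between the two mixtures is at most
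$$M\sum_{l>q}\frac{(q/10)^l}{l!}\le Me^{-q}=o(1).$$

These counts let us simulate the actual sample. Draw $N$ uniform column labels. For each label, take an unused Poisson point of that column at random, and place it uniformly in its cell.

When $\bar\xi_j\ge\frac12$, the supply in column $j$ has mean at least $2N/m^p$, while the demand has mean $N/m^p$. The latter grows as a power of $N$, because $k\ge1$. By Chernoff bounds, some column runs out with probability $o(1)$. Hence the two mixtures of the actual experiment are also at total variation distance $o(1)$.

**Step 4 (The values are separated).** The columns are independent. Within a column, the $\rho_{ij}$ are exchangeable, have fixed sum and have bounded second moments. Thus $\mathbb E\rho_{ij}=1$ and, for fixed numbers $f_{ij}$,
$$\operatorname{Var}\sum f_{ij}\rho_{ij}\le C\sum f_{ij}^2.\tag{11}$$
In particular, under either prior, $\mu\phi=\mu^0\phi+O_P(M^{-1/2})=\mu^0\phi+o_P(m^{-2})$.

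Under the prior $\xi^1$, at least a quarter of the cells are empty with probability $1-o(1)$. The mass of $\nu$ in the middle of these cells must move a distance of order $1/m$. So $W_2^2(\nu_a,\nu)\ge c_0m^{-2}$, with $c_0$ independent of $B$.

Under the prior $\xi^0$, we use the dyadic bound (Fournier & Guillin, 2015)
$$W_2^2(\nu_a,\nu)\le C\sum_{l\ge1}4^{-l}\sum_Q|\nu_a(Q)-\nu(Q)|,$$
where $Q$ runs over dyadic cubes of side $2^{-l}$. The inner sum has mean at most $\mathbb E|\rho_{ij}-1|\le2\mathbb E|\xi^0-1|\le C/B$. By (11), its mean is also at most $C(2^l/m)^{\kappa/2}$. Since $\kappa>4$, summing the smaller of these bounds gives
$$\mathbb EW_2^2(\nu_a,\nu)\le CB^{-(1-4/\kappa)}m^{-2}.$$

Fix $B$ large. By (9), (10) and Markov's inequality, there are two half-lines at distance $c_0m^{-2}$ that contain $\Theta(\mu)$ with probability at least $0.9$ under the respective priors. An estimator with risk below a small multiple of $m^{-2}$ would distinguish the priors, contrary to Step 3. Since $m^{-2}\asymp(N\log N)^{-2/\kappa}$, the proof is complete. ∎
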